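# Nonsmooth gradient descent in fixed dimension: stability and convergence vs. square summability

Claude

*Autonomous unpublished manuscript*

## Abstract

For subgradient descent on a convex Lipschitz function, the sum of squared step sizes controls algorithmic stability, the distance to the implicit (proximal) method, and convergence of the iterates. The known stability lower bounds use a dimension that grows with the number of steps. We determine what happens in fixed dimension. The $\eta\sqrt T$ instability of gradient descent and SGD already occurs in the plane, and does not occur on the line. For every nonincreasing schedule, the worst-case distance between the explicit and implicit methods is attained, up to a constant, in dimension three. Convergence of the iterates, in contrast, depends on the dimension. In the plane it is guaranteed exactly when $\sup_t t\eta_t^2<\infty$. The standard schedule $\eta_t=\gamma/\sqrt t$ therefore converges in the plane, whereas we show that it can fail in dimension three. For sharp minima in dimension $d\ge3$, the schedule $t^{-1/2}(\log t)^{-\beta}$ guarantees convergence exactly when $\beta>1/2-1/d$.

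## 1 Introduction

Learning with the hinge, absolute or quantile loss leads to the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is convex and Lipschitz but not differentiable. The basic method for (1) is subgradient descent,
$$x_{t+1}=x_t-\eta_tg_t,\qquad g_t\in\partial f(x_t).\tag{2}$$
Its implicit counterpart takes the subgradient at the new point:
$$y_{t+1}=\operatorname{prox}_{\eta_tf}(y_t)=y_t-\eta_t\tilde g_t,\qquad \tilde g_t\in\partial f(y_{t+1}).\tag{3}$$

The map (3) is nonexpansive. Its iterates converge to a minimizer whenever one exists and $\sum_t\eta_t=\infty$ (Brézis & Lions, 1978). A step of (2), however, can increase a squared distance by order $\eta_t^2$. This defect enters the theory in two ways.

The first is algorithmic stability. For smooth convex losses and small enough $\eta$, replacing one of $n$ examples moves the output of $T$ steps of SGD by $O(\eta T/n)$ (Hardt et al., 2016). Without smoothness there is an additional term $\eta\sqrt T$. Bassily et al. (2020) show that this term is necessary on the unit ball when $d\ge\min\{T,\eta^{-2}\}$. Related high-dimensional constructions give lower bounds on generalization (Amir et al., 2021) and reproducibility (Ahn et al., 2022). The most economical one we know is the generalization bound of Livni (2024), whose drift $\eta\sqrt{\min\{T,d^3\}}$ reaches $\eta\sqrt T$ when $d\gtrsim T^{1/3}$. In fixed dimension, the drift in the constructions of Bassily et al. and Livni is only $O(\eta)$.

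The second is convergence of the iterates. With vanishing, nonsummable steps, $x_t$ approaches the solution set if that set is bounded (Shor, 1985). Convergence to a *point* is classically proved under $\sum_t\eta_t^2<\infty$ (Correa & Lemaréchal, 1993; Alber et al., 1998). This narrowly excludes the standard schedule $\eta_t=\gamma/\sqrt t$. Nonconvergent runs are known for nonconvex functions (Ríos-Zertuche, 2022). To our knowledge, the finite-dimensional convex case has been undecided for this schedule.

One may hope that fixed dimension removes both difficulties, since it does so for a related one. Answering a question of Koren & Segal (2020), Beretta et al. (2026) show that the logarithmic factor in the last-iterate error disappears in every fixed dimension. We settle the corresponding questions for the iterates themselves.

**Contributions.** (i) We show that the distance between (2) and (3) can be of order $(\sum_t\eta_t^2)^{1/2}$ in dimension three, for every nonincreasing schedule. (ii) We determine the uniform argument stability of gradient descent and SGD in every dimension $d\ge2$. It has the same order as in high dimension. (iii) We characterize the schedules that guarantee convergence of the iterates in the plane. (iv) We show that $\gamma/\sqrt t$ can fail in dimension three. (v) For sharp minima, we find the exact logarithmic correction that restores convergence in each dimension. None of our lower bounds depends on the choice of subgradients. Table 1 compares the results with earlier work.

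**Table 1.** Subgradient descent on convex Lipschitz functions. In the last three rows the solution set is nonempty and compact.

| Question | Earlier work | This work |
|---|---|---|
| Instability of order $\eta\sqrt T$ | growing dimension | $d=2$, but not $d=1$ |
| Convergence, $d=2$ | if $\sum\eta_t^2<\infty$ | iff $\sup t\eta_t^2<\infty$ |
| Convergence, $\eta_t=\gamma/\sqrt t$ | not covered | iff $d\le2$ |
| Convergence, $\eta_t=\gamma t^{-1/2}(\log et)^{-\beta}$, sharp minima, $d\ge3$ | if $\beta>\frac12$ | iff $\beta>\frac12-\frac1d$ |

## 2 Preliminary

We use the following assumptions on the objective.

**Assumption A1.** The function $f:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz.

**Assumption A2.** The set $X=\operatorname{argmin}f$ is nonempty and compact.

**Assumption A3** (sharp minima; Burke & Ferris, 1993). There is $\mu>0$ such that $f(x)-\min f\ge\mu\operatorname{dist}(x,X)$ for all $x$.

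**Definition 2.1.** A run of (2) is *regular* if $f$ is differentiable at every iterate. A regular run is determined by its starting point.

**Remark 2.1.** If $f$ is $L$-Lipschitz, then $f(L\,\cdot)/L^2$ satisfies A1. Its explicit and implicit runs, with the same steps, are $x_t/L$ and $y_t/L$. We may therefore build examples with any bounded Lipschitz constant.

Step sizes are always positive and nonincreasing. For infinite runs we also require
$$\eta_t\to0,\qquad \textstyle\sum_t\eta_t=\infty.\tag{R}$$
We split the sum of squared steps by scale:
$$E_k=\sum_{t:\ 2^{-k-1}<\eta_t\le2^{-k}}\eta_t^2,\qquad k\in\mathbb Z.$$
Square summability means $\sum_kE_k<\infty$. Counting the steps in each block shows that $\sup_kE_k<\infty$ if and only if $\sup_tt\eta_t^2<\infty$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $f^*$ for the convex conjugate, and $d_H$ for the Hausdorff distance. Also $a_+=\max\{a,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

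## 3 Approximation of implicit by explicit steps

For smooth losses, an implicit step equals an explicit step plus a remainder of order $\eta_t^2$ (Lee et al., 2022, Proposition 3.1). Without smoothness, the second-order remainder appears in the *squared* distance. The resulting bound is of the type known for Euler schemes of differential inclusions (Donchev & Farkhi, 1998).

**Proposition 3.1.** *Under A1, if $x_1=y_1$, then $|x_{T+1}-y_{T+1}|^2\le\sum_{t\le T}\eta_t^2$. If $d=1$, then $|x_{T+1}-y_{T+1}|\le\eta_1$.*

Our lower bounds are built from the planar function
$$p_\varepsilon(s,w)=\tfrac12|w|+\big(\tfrac12|w|-\varepsilon s\big)_+,\qquad 0<\varepsilon\le1 .$$
The origin is a minimizer, and the implicit method stops there. The explicit method keeps oscillating across $w=0$, and the oscillation pushes it along the solution set.

**Lemma 3.1.** *During $n$ consecutive steps of a regular run on $p_\varepsilon$ with step sizes at least $h$, the coordinate $s$ is nondecreasing. It either reaches $h/(8\varepsilon)$ or increases by at least $\varepsilon h\lfloor n/2\rfloor$.*

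Drift caused by oscillation is familiar in nonconvex training at the edge of stability (Arora et al., 2022). Here it shows that Proposition 3.1 is tight without using a new coordinate at each step.

**Theorem 3.1** (Explicit–implicit gap). *For any $\eta_1\ge\dots\ge\eta_T>0$ there are a polyhedral $f$ that satisfies A1 and attains its minimum, and a point $x_1=y_1$, such that the explicit run is regular and*
$$|x_{T+1}-y_{T+1}|\gtrsim\begin{cases}\max_{t\le T}\sqrt t\,\eta_t,& d=2,\\[2pt] \big(\sum_{t\le T}\eta_t^2\big)^{1/2},& d\ge3.\end{cases}$$

For a constant step, both bounds equal $\eta\sqrt T$. The third coordinate is used only to add up the contributions of different scales.

## 4 Stability

A data set consists of $n$ losses satisfying A1. Starting at the origin, we take $T$ subgradient steps of size $\eta$, each followed by projection onto the centered ball of radius $R$. Subgradients are selected by a fixed rule. We consider three methods:

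- full-batch gradient descent, for which we set $\pi=1$;
- SGD with replacement, for which $\pi=\min\{1,T/n\}$;
- SGD with passes in uniformly random order, for which again $\pi=\min\{1,T/n\}$.

The *uniform argument stability* $\mathrm{Stab}_d$ is the supremum of $\mathbf E|x_{T+1}-x'_{T+1}|$ over data sets that differ in one loss. The two runs use the same indices.

**Theorem 4.1** (Stability). *For each of the three methods, and all $T\ge8$, $n\ge1$ and $\eta,R>0$,*
$$\mathrm{Stab}_d\asymp\pi\min\Big\{R,\ \eta\sqrt T+\frac{\eta T}{n}\Big\}\quad(d\ge2),\qquad \mathrm{Stab}_1\lesssim\pi\min\Big\{R,\ \eta+\frac{\eta T}{n}\Big\}.$$
*The lower bound is attained by runs that visit only points of differentiability of the losses.*

The upper bound for $d\ge2$ is due to Bassily et al. (2020). What is new is that two dimensions suffice for the lower bound. In particular, take the usual tuning $\eta=R/\sqrt T$. Then one example can move the output of planar gradient descent by a constant fraction of $R$, however large $n$ is.

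## 5 Convergence of the iterates

### 5.1 A sufficient condition

The drift in Lemma 3.1 acts at a single scale of step sizes. To prevent convergence, a function must produce drift at infinitely many scales. Each such scale forces a decrease in a nested family of convex sets of subgradients, and finite dimension limits these decreases.

**Theorem 5.1** (Convergence). *Assume A1, A2 and (R), and let $m=d-\dim X$. Every run of (2) converges to a point of $X$ in each of the following cases:*

1. *$m\in\{0,d\}$;*
2. *$m=1$ and $\sup_kE_k<\infty$;*
3. *$m\ge2$, A3 holds, and $\sum_kE_k^{(m+1)/(m-1)}<\infty$.*

Case 1 is classical. The conditions on the steps in cases 2 and 3 are strictly weaker than square summability. The exponent comes from the following cap estimate, of a kind common in the approximation of convex bodies (Dudley, 1974).

**Lemma 5.1.** *Let $B$ be the unit ball of $\mathbb R^m$, and let $C'\subset C\subset B$ be nonempty compact convex sets. Then, for a constant $c_m$ depending only on $m$,*
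$$d_H(C,C')^{(m+1)/2}\le c_m\big[\operatorname{vol}(C+B)-\operatorname{vol}(C'+B)\big].$$

### 5.2 The plane

When $d=2$, cases 1 and 2 cover every function satisfying A1 and A2. The condition in case 2 is also necessary.

**Theorem 5.2** (Nonconvergence in the plane). *Assume (R) and $\sup_tt\eta_t^2=\infty$. There is $f:\mathbb R^2\to\mathbb R$ satisfying A1–A3 such that, for almost every starting point, the run is regular and does not converge.*

### 5.3 Dimension three and higher

With two or more directions transverse to $X$, the oscillation can turn to a new direction at each scale. This lets the drift persist for smaller steps. Consider the schedules
$$\eta_t=\gamma\,t^{-1/2}(\log et)^{-\beta},\qquad\gamma>0,\ \beta\ge0.\tag{4}$$

**Theorem 5.3** (Nonconvergence at the standard schedule). *Let $d\ge3$ and $0\le\beta\le\frac12-\frac1d$ in (4). There is $f:\mathbb R^d\to\mathbb R$ satisfying A1–A3 that has a bounded regular run which does not converge. There is also $f$ satisfying A1 and A3, minimized on a ray, that has a regular run with $|x_t|\to\infty$.*

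Together, the three theorems give exact thresholds.

**Corollary 5.1.**

*(a) Let $\eta_t=\gamma t^{-\alpha}$ with $0<\alpha\le1$. All runs converge for all $f$ satisfying A1 and A2 if and only if $d=1$, or $d=2$ and $\alpha\ge\frac12$, or $d\ge3$ and $\alpha>\frac12$.*

*(b) Let $d\ge3$ and assume (4). All runs converge for all $f$ satisfying A1–A3 if and only if $\beta>\frac12-\frac1d$.*

The classical threshold $\beta>\frac12$ is thus the limit of the finite-dimensional thresholds as $d\to\infty$. The implicit method converges on all of our examples.

## 6 Conclusion

Fixing the dimension does not make nonsmooth gradient descent more stable, unless the dimension is one. It does weaken the condition needed for convergence of the iterates. The gain is enough for the schedule $\gamma/\sqrt t$ in the plane, and not in dimension three.

We leave two refinements open. Without sharpness, we do not decide the window $\frac12-\frac1d<\beta\le\frac12$ for $d\ge3$. Also, Theorem 5.3 uses a particular starting point, and we do not know whether nonconvergence under (4) can occur from a set of positive measure.

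## A Proofs of main results

### A.1 Proof of Proposition 3.1

Let $v=x_t-y_{t+1}$. The differences before and after the step are $v-\eta_t\tilde g_t$ and $v-\eta_tg_t$. Monotonicity of $\partial f$ gives $v\cdot(g_t-\tilde g_t)\ge0$. Hence
$$|v-\eta_tg_t|^2-|v-\eta_t\tilde g_t|^2\le\eta_t^2(|g_t|^2-|\tilde g_t|^2)\le\eta_t^2,$$
and summing proves the first claim.

Now let $d=1$. If $v>0$, then $g_t\ge\tilde g_t$, so $-\eta_t\le x_{t+1}-y_{t+1}\le x_t-y_t$. The case $v<0$ is symmetric. If $v=0$, then $|x_{t+1}-y_{t+1}|\le\eta_t$. Induction proves the second claim. ∎

### A.2 Proof of Theorem 3.1

**The plane.** Let $n\le T$ maximize $\sqrt n\,\eta_n$. Take $f=p_\varepsilon$ with $\varepsilon=n^{-1/2}$, and start at $(0,w_1)$ with $0<w_1\le\eta_1/2$. Only finitely many displacements can be formed from at most $T$ gradient steps. The kinks lie on the lines $w=0$ and $w=\pm2\varepsilon s$. So the run is regular for all but finitely many $w_1$.

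For $n\ge2$, Lemma 3.1 with $h=\eta_n$ gives $s_{T+1}\ge\sqrt n\,\eta_n/8$. For $n=1$, the first step already gives $s_2=\eta_1$.

The implicit step for the function $|w|/2$ sends $(0,w_1)$ to the origin. Since $p_\varepsilon\ge|w|/2$ with equality at the origin, so does the implicit step for $p_\varepsilon$. Thus $y_t=0$ for $t\ge2$. Remark 2.1 finishes this case.

**Dimension three.** Further coordinates can be ignored. Put $H=\eta_1$, $r^2=\sum_{t\le T}\eta_t^2$ and $h_k=2^{-k-1}H$ for $k\ge0$. Let block $k$ consist of the $N_k$ times with $h_k<\eta_t\le2h_k$. Call it *long* if $N_kh_k\ge128\cdot2^{k/2}H$.

The other blocks contribute at most $\sum_k4h_k\cdot128\cdot2^{k/2}H\le896H^2$ to $r^2$. If $r^2\le1792H^2$, the planar example suffices. We may therefore assume
$$\sum_{k\text{ long}}N_kh_k^2\ge r^2/8.\tag{A.1}$$

We use coordinates $(s,w,z)$ and start at $(0,w_1,0)$ with $0<w_1\le H/2$. Let $f$ be the maximum of the pieces
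$$F_{-1}=V_{-1}(z)+\tfrac12|w|,\qquad F_k=V_k(z)+p_{h_k/r}(s,w)\quad(k\text{ long}).$$
Here $V_k$ is affine with slope $-\sigma_k$, where $\sigma_k=2^{-(k+1)/4}$, and $V_{-1}(z)=-z$. Along any regular run on such a maximum, $s$ and $z$ are nondecreasing and $|w|\le H$. Consequently $V_k\le F_k\le V_k+H$ at every iterate.

We choose the intercepts in order. Let $j$ be the long index preceding $k$, or $-1$ if there is none. Run the method on the pieces defined so far, and let $\bar z$ be the value of $z$ at the first time of block $k$. Set
$$V_k(z)=V_j(z)+(\sigma_j-\sigma_k)(z-\bar z)-M_k,\qquad M_k\in[2H,3H].$$
Then $F_k<F_j$ at all iterates so far, so the new piece does not change them. The list of possible gradients is finite and does not depend on $w_1$ or the $M_k$. Choosing $w_1$, and then each $M_k$, outside a finite set makes the run regular.

We have $\sigma_j-\sigma_k\ge\sigma_k/6$. Each step of block $k$ increases $z$ by at least $\sigma_kh_k$. After $\lfloor N_k/2\rfloor\ge N_k/3$ such steps,
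$$V_k-V_j\ge\sigma_k^2N_kh_k/18-3H\ge2H.$$
These differences increase with $z$, so by induction $V_k$ exceeds every earlier $V_i$ by at least $2H$. Hence $F_k$ alone is active for the rest of the block.

By Lemma 3.1, either $s$ reaches $r/8$, or block $k$ increases $s$ by at least $(h_k^2/r)\lfloor N_k/4\rfloor\ge N_kh_k^2/(8r)$. By (A.1), $s_{T+1}\ge r/64$.

Finally, $f\ge\max_kV_k(z)+|w|/2$, with equality when $s=w=0$. As in the plane, the implicit iterates have $s=w=0$ for $t\ge2$. Taking the maximum of $f$ with a sufficiently negative constant creates minimizers and changes neither run. ∎

### A.3 Proof of Theorem 4.1

Let $b_t\in\{0,1/n,1\}$ be the weight of the replaced example in step $t$. Let $\tau$ be the first time with $b_t>0$. Then $\mathbf P(\tau\le T)\le\pi$, $\mathbf P(\tau\le T/2)\gtrsim\pi$, and $\mathbf E\sum_{t\le T}b_t=T/n$.

**Upper bounds.** Put $D_t=|x_t-x_t'|$. Monotonicity for the shared losses and nonexpansiveness of the projection give
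$$D_{t+1}\le(D_t^2+4\eta^2)^{1/2}+2\eta b_t.$$
When $d=1$, the first term can be replaced by $\max\{D_t,2\eta\}$, as in A.1. Thus $D_{T+1}\le2\eta\sqrt T+2\eta\sum_tb_t$, with $\sqrt T$ replaced by $1$ when $d=1$. Also $D_{T+1}\le2R$, and $D_{T+1}=0$ unless $\tau\le T$. Take expectations and use $T/n\le\pi(1+T/n)$.

**Lower bound.** Fix an irrational $\kappa\in(0,\frac14)$. Put $\varepsilon=T^{-1/2}$ and $h=\min\{\eta/4,\ R/(16\sqrt T)\}$. Define
$$\ell(s,w)=\tfrac12(|w|-\omega)_++\big(\tfrac12(|w|-\omega)-\varepsilon s\big)_+,\qquad \ell'=\ell-\kappa w+(R'-s)_+,$$
where $\omega\in(0,h/16)$ and $R'\in[R/8,R/4]$ are chosen below. Multiply both losses by $h/\eta$. They then satisfy A1, and the effective step size is $h$.

The first data set consists of $n$ copies of $\ell$. Its run stays at the origin, near which $\ell$ vanishes. The second data set has one copy replaced by $\ell'$. We follow its run without projection, and then check that the run stays in the ball.

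For $t>\tau$, the coordinate $w_t$ lies in $\frac h2\mathbb Z+h\kappa\sum_{j<t}b_j$, so it is nonzero. The points reachable by gradient steps lie in a finite set that does not depend on $\omega$ or $R'$. We can therefore choose these two numbers so that no kink is visited and $|w_t|>\omega$ for all $t>\tau$.

After time $\tau$, each step in $w$ points toward zero and has length between $h/4$ and $5h/4$. So $|w_t|\le5h/4$. The coordinate $s$ is nondecreasing. It moves by at most $2h$ per step, and only when $s<\max\{R',h\sqrt T\}$. The run therefore stays in the ball.

Of any two consecutive iterates after time $\tau$, one has $|w|\ge h/8$. If $s<h\sqrt T/32$, the second term of $\ell$ is active at that iterate and adds $\varepsilon h$ to $s$. When $\tau\le T/2$ there are at least $T/8$ disjoint such pairs. On this event,
$$s_{T+1}\ge h\sqrt T/32\gtrsim\min\{R,\eta\sqrt T\}.$$

It remains to treat the case $h=\eta/4$ and $T/n>\sqrt T$. The last term of $\ell'$ gives $s_{T+1}\ge\min\{R/8,\ h\sum_tb_t\}$. Moreover $\sum_tb_t\ge\lfloor T/n\rfloor\ge T/(2n)$ with probability at least $1/2$. This is deterministic for two of the methods, and is the bound on the binomial median for sampling with replacement. ∎

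### A.4 Proof of Theorem 5.1

Assume $\min f=0$. For every $u\in X$,
$$|x_{t+1}-u|^2\le|x_t-u|^2-2\eta_tf(x_t)+\eta_t^2.\tag{A.2}$$
For each $\rho>0$, convexity and compactness give $c>0$ such that $f\ge c$ wherever $\operatorname{dist}(\cdot,X)\ge\rho$. Once $\eta_t\le c$, a step from such a point lowers $\operatorname{dist}^2(\cdot,X)$ by at least $c\eta_t$. Any other step ends within $\rho+\eta_t$ of $X$. By (R), $\operatorname{dist}(x_t,X)\to0$. This settles $m=d$ and shows that the run is bounded.

Let $m<d$. It suffices to prove that $|x_t-u|$ converges for each $u$ in the relative interior of $X$. Indeed, differences of the squared distances then show that the component of $x_t$ parallel to $X$ converges.

Translate $u$ to the origin. Write $x=(s,w)$ and $g=(g^s,g^w)$, where $s\in\operatorname{span}X$ and $w\in X^\perp\cong\mathbb R^m$. Choose $\rho>0$ with $\{(s,0):|s|\le\rho\}\subset X$, and $M\ge1$ with $|s_t|\le M\rho$ for all $t$. Then
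$$f^*(g)\ge\rho|g^s|\quad\text{for all }g.\tag{A.3}$$
Put $N_t=f^*(g_t)=g_t\cdot x_t-f(x_t)$, and consider only times with $\eta_t\le\rho$. At these times,
$$\eta_t|g_t^s|^2\le N_t\le g_t\cdot x_t.\tag{A.4}$$
If $m=0$, this gives $|x_{t+1}|\le|x_t|$, and we are done. Assume $m\ge1$ from now on.

**Step 1: a potential.** Set $K=M+2$ in case 2 and $K=1+1/\mu$ in case 3. We claim that
$$|w_t|\ge(K-1)\eta_t\quad\Longrightarrow\quad|x_{t+1}|\le|x_t|.\tag{A.5}$$
It suffices to check that $\eta_t|g_t|^2\le2g_t\cdot x_t$. In case 3, $g_t\cdot x_t\ge f(x_t)\ge\mu|w_t|\ge\eta_t$. In case 2, $w_t$ is a scalar, and (A.3) gives
$$|g_t^w||w_t|=|g_t\cdot x_t-g_t^s\cdot s_t|\le(M+1)\,g_t\cdot x_t.$$
Hence $\eta_t|g_t^w|^2\le g_t\cdot x_t$, and we add (A.4).

Define
$$\Phi_t=|s_t|^2+\max\{|w_t|,K\eta_t\}^2.$$
If $|w_{t+1}|\ge K\eta_t$, then (A.5) applies and $\Phi_{t+1}=|x_{t+1}|^2\le\Phi_t$. Otherwise $|w_t|\le(K+1)\eta_t$, and the second term of $\Phi$ does not increase. In that case,
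$$\Phi_{t+1}-\Phi_t\le|s_{t+1}|^2-|s_t|^2\le(2M+1)\eta_tN_t.\tag{A.6}$$
Call $t$ *outward* if $|w_{t+1}|<K\eta_t$ and $|s_{t+1}|>|s_t|$. Only outward steps can increase $\Phi$.

**Step 2: outward steps and nested sets.** For $\epsilon>0$ let
$$C(\epsilon)=\{g^w:f^*(g)\le\epsilon\}.$$
These are nested compact convex subsets of the unit ball of $\mathbb R^m$, and they contain $0$.

Let $t$ be outward. Then $N_t>0$ and $g_t^s\cdot s_t<\eta_t|g_t^s|^2/2\le N_t/2$. Therefore
$$g_t^w\cdot w_t\ge f(x_t)+N_t/2.$$
Put $Q=4(M+1)$. If $f^*(g)\le N_t/Q$, then Fenchel's inequality and (A.3) give
$$f(x_t)\ge g\cdot x_t-f^*(g)\ge g^w\cdot w_t-N_t/4.$$
Thus $(g_t^w-g^w)\cdot w_t\ge N_t/4$ for every $g^w\in C(N_t/Q)$. Since $g_t^w\in C(N_t)$,
$$N_t\le4(K+1)\,\eta_t\,d_H\big(C(N_t),C(N_t/Q)\big).\tag{A.7}$$

**Step 3: summation over scales.** Let $p=(m+1)/2$, and let $b_j=d_H(C(Q^j),C(Q^{j-2}))$ for $j\in\mathbb Z$. Telescoping Lemma 5.1 over even and odd $j$ separately gives $\sum_jb_j^p<\infty$.

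Let $\delta_k$ be the largest value of $2^kN_t$ over outward times with $2^{-k-1}<\eta_t\le2^{-k}$. Set $\delta_k=0$ if there are none. At a maximizing time, choose $j$ with $Q^{j-1}<N_t\le Q^j$. By (A.7),
$$\delta_k\le2^kQ^j\le Ab_j,\qquad A=4Q(K+1).$$
Summing a geometric series in $k$ for each $j$ yields
$$\sum_k\delta_k^p\le\sum_j\ \sum_{k:\,2^kQ^j\le Ab_j}(2^kQ^j)^p\le2A^p\sum_jb_j^p<\infty.$$
The exponent conjugate to $p$ is $(m+1)/(m-1)$, read as $\infty$ when $m=1$. By Hölder's inequality,
$$\sum_{t\text{ outward}}\eta_tN_t\le2\sum_k\delta_kE_k<\infty.$$
By (A.6), the positive increments of $\Phi_t\ge0$ are summable, so $\Phi_t$ converges. Since $0\le\Phi_t-|x_t|^2\le K^2\eta_t^2$, so does $|x_t|$. ∎

### A.5 Proof of Theorem 5.2

We use the function
$$f(s,w)=(|s|-1)_++\tfrac12|w|+\sup_{k\ge1}\big(2^{-k}|w|-\varepsilon_k(2+(-1)^ks)\big)_+,$$
where $\frac12=\varepsilon_0\ge\varepsilon_1\ge\dots>0$ and $2^k\varepsilon_k\to0$. It is convex and $2$-Lipschitz, with sharp minima on $[-1,1]\times\{0\}$.

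Off the line $w=0$, the supremum is positive and is locally a finite maximum. So, outside countably many lines, $f$ is differentiable with gradient in a countable set. The run is therefore regular for almost every $x_1$.

Along a regular run, both $e_t=|w_t|$ and $e_t=(|s_t|-1)_+$ satisfy
$$e_{t+1}\le\max\{e_t-\eta_t/2,\ 3\eta_t/2\}.$$
By (R) they tend to zero, uniformly over bounded sets of starting points and over the choice of $(\varepsilon_k)$.

Put $T_0=0$. Choose multiples $T_k>2T_{k-1}$ of $4$ in order, and set $h_k=\eta_{T_k}$ and $\varepsilon_k=2^{-k}h_k/64$. Since $\sup_tt\eta_t^2=\infty$, we can arrange that:

1. $|w_t|<\varepsilon_{k-1}$ and $|s_t|\le\frac32$ for $t\ge T_k/2$, on every regular run with $|x_1|\le k$;
2. $\varepsilon_kh_kT_k\ge20$;
3. $\varepsilon_k\le\varepsilon_{k-1}$ and $\varepsilon_k\sum_{t\le T_{k-1}}\eta_t\le1$.

Fix a regular run and $k\ge\max\{1,|x_1|\}$. Put $\sigma=(-1)^k$, and consider the times $T_k/2<t\le T_k$. By condition 1, the terms of the supremum with index below $k$ vanish there.

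Each step changes $w$ by at least $h_k/2$, so at least $T_k/4$ of these times have $|w_t|\ge h_k/4$. At such a time, term $k$ exceeds $2^{-k-1}|w_t|$, which bounds all later terms. Hence term $k$ is active and adds at least $\varepsilon_kh_k$ to $\sigma s$. By condition 2, its total contribution is at least $5$. By condition 3 for $k+1$, the later terms subtract at most $1$.

Suppose that $\sigma s_t<1$ throughout the window. Then the term $(|s|-1)_+$ never decreases $\sigma s$, so $\sigma s$ grows by at least $4$. This contradicts condition 1. Hence $s_t\ge1$ and $s_t\le-1$ both occur infinitely often. ∎

### A.6 Proof of Theorem 5.3

The directions of oscillation are supplied by the following lemma.

**Lemma A.1.** *For $d\ge3$ there are $u_k\in\mathbb R^{d-1}$ and nonincreasing $\Delta_k\in(0,\frac1{10}]$, $k\ge1$, such that:*

1. *$0.99\le|u_k|\le1$ and $0\le|u_k|-|u_{k+1}|\le\Delta_k/100$;*
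2. *$|u_k|^2-|u_k\cdot u_j|\ge\Delta_k$ for all $j>k$;*
3. *$D_k:=|u_k|^2-u_k\cdot u_{k+1}\le1.2\,\Delta_k$;*
4. *$\sum_k\Delta_kk^{-(1-2/d)}=\infty$.*

Multiplying $f$ by a constant and applying Remark 2.1, we may take $\gamma=1$. We first prescribe a sequence $x_t=(s_t,w_t)\in\mathbb R\times\mathbb R^{d-1}$, and then construct a function that generates it.

**Step 1: the oscillation.** Let $a_t=\sum_{j\ge0}(-1)^j\eta_{t+j}>0$, so that $a_t+a_{t+1}=\eta_t$. The schedule is strictly convex, so $a_t$ is strictly decreasing. Hence $\eta_t/2<a_t<\eta_{t-1}/2$ for $t\ge2$.

Put $T_0=0$, and for $k\ge1$ put $T_k=10^{5k}$ and $A_k=a_{T_k}$. The bounds on $a_t$ give
$$A_{k+1}\le A_k/100,\qquad a_{T_k-1}\le1.01A_k.\tag{A.8}$$
Phase $k$ consists of the times $T_{k-1}<t\le T_k$. In phase $k$, set $w_t=(-1)^ta_tu_k$. Then
$$\frac{w_t-w_{t+1}}{\eta_t}=\begin{cases}(-1)^tu_k,&t<T_k,\\(-1)^tv_k,&t=T_k,\end{cases}\tag{A.9}$$
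where $v_k=(1-\theta_k)u_k+\theta_ku_{k+1}$ and $\theta_k=a_{T_k+1}/\eta_{T_k}\in(0,\frac12)$.

**Step 2: the drift.** Define
$$\nu_k=\tfrac14A_k\Delta_k,\qquad \Lambda_k=\nu_k+\theta_kD_k\,\frac{a_{T_k-1}+a_{T_k}}2,\qquad S_k=\sum_{T_{k-1}<t<T_k}\eta_t.$$
By (A.8), Lemma A.1 and (4),
$$\tfrac14A_k\Delta_k\le\Lambda_k\le0.9\,A_k\Delta_k,\qquad k^{-2\beta}\lesssim A_kS_k\le2.\tag{A.10}$$

Start with $s_1=0$ and $\sigma_1=1$. In phase $k$, set $s_{t+1}=s_t+\eta_t\varepsilon_k\sigma_k$ for $t<T_k$, and $s_{T_k+1}=s_{T_k}$. Choose $\varepsilon_k>0$ so that
$$\varepsilon_k(2+\sigma_ks_{T_k})=\Lambda_k.\tag{A.11}$$
Then set $\sigma_{k+1}=-\sigma_k$ if $\sigma_ks_{T_k}\ge\frac12$, and $\sigma_{k+1}=\sigma_k$ otherwise.

We check by induction that this is well defined and that $|s_t|\le1$. Suppose that phase $k$ starts at $\bar s$, with $|\bar s|\le1$ and $\sigma_k\bar s<\frac12$. Equation (A.11) reads $\varepsilon_k(2+\sigma_k\bar s+\varepsilon_kS_k)=\Lambda_k$. It has a unique positive root, which is at most $\Lambda_k$. The phase therefore moves $s$ by $\varepsilon_kS_k\le2\Delta_k\le\frac12$, and the induction continues.

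Since $|s_{T_k}|\le1$, (A.11) also gives $\varepsilon_k\ge\Lambda_k/3$. Hence $\varepsilon_kS_k\gtrsim\Delta_kk^{-2\beta}$. Because $2\beta\le1-2/d$, these displacements have infinite sum. The sign $\sigma_k$ thus changes infinitely often, and $s_t$ does not converge.

**Step 3: the function.** Let $f$ be the supremum of the pieces
$$P_0=\max\{\tfrac12|w|,\ |s|-2\},\qquad P_k=|u_k\cdot w|-\varepsilon_k(2+\sigma_ks),\qquad P_k'=|v_k\cdot w|-\nu_k\quad(k\ge1).$$
It is convex and $2$-Lipschitz. It vanishes on $X=[-2,2]\times\{0\}$, and $f\ge P_0\ge\operatorname{dist}(\cdot,X)/3$.

Fix $t$ in phase $k$. Define the *deficit* of a piece as $a_t|u_k|^2$ minus its value at $x_t$. The active piece is the one with the smallest deficit.

*The current pieces.* The deficits of $P_k$ and $P_k'$ are $\varepsilon_k(2+\sigma_ks_t)$ and $\nu_k+\theta_kD_ka_t$. For $t<T_k$, the first is at most $\Lambda_k$ and the second exceeds $\Lambda_k$. For $t=T_k$, the first equals $\Lambda_k$ and the second is smaller.

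*The piece $P_0$.* Its deficit is $a_t|u_k|(|u_k|-\frac12)\ge A_k\Delta_k$.

*Later pieces.* Let $j>k$. Part 2 of Lemma A.1 applies to $u_j$ and, by convexity, to $v_j$. The terms subtracted in $P_j$ and $P_j'$ are nonnegative. So both deficits are at least $a_t\Delta_k\ge A_k\Delta_k$.

*Earlier pieces.* Let $1\le j<k$. The terms subtracted in $P_j$ and $P_j'$ are at least $A_j\Delta_j/12$. Both $|u_j|$ and $|v_j|$ are at most $|u_k|+(k-j)\Delta_j/100$. By (A.8), $(k-j)a_t\le(k-j)A_{k-1}\le A_j$. So both deficits are at least
$$A_j\Delta_j\big(\tfrac1{12}-\tfrac1{100}\big)\ge A_k\Delta_k.$$

Since $\Lambda_k\le0.9A_k\Delta_k$, one piece exceeds all the others at $x_t$ by a uniform positive margin. It is $P_k$ for $t<T_k$, and $P_k'$ for $t=T_k$. The pieces are uniformly Lipschitz, so $f$ agrees with this piece near $x_t$, where the piece is affine. By (A.9) and Step 2, $\nabla f(x_t)=(x_t-x_{t+1})/\eta_t$. This proves the first assertion.

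**Step 4: escape to infinity.** Take $\sigma_k=1$ for all $k$, and $P_0=\max\{\frac12|w|,\,-s-2\}$. Then $X=[-2,\infty)\times\{0\}$, and $s_t\ge0$ is nondecreasing. At all times after phase $j$ we have $\varepsilon_j(2+s_t)\ge\Lambda_j$, so the deficit estimates remain valid. By (A.11), phase $k$ increases $(2+s)^2$ by at least
$$\varepsilon_kS_k(2+s_{T_k})=\Lambda_kS_k\gtrsim\Delta_kk^{-2\beta}.$$
Hence $s_t\to\infty$. ∎

### A.7 Proof of Corollary 5.1

(a) For $\alpha>\frac12$, (A.2) shows that $|x_t-u|$ converges for every $u\in X$. Taking $u$ to be a cluster point gives convergence. Cases 1 and 2 of Theorem 5.1 cover $d=1$, and $d=2$ with $\alpha=\frac12$.

For $\alpha<\frac12$ and $d\ge2$, use the function of Theorem 5.2 plus the norm of the remaining coordinates. For $\alpha=\frac12$ and $d\ge3$, use Theorem 5.3 with $\beta=0$.

(b) Under (4), $E_k=O(k^{-2\beta})$ as $k\to\infty$. For $2\le m\le d-1$ we have $(m+1)/(m-1)\ge d/(d-2)$. So Theorem 5.1 covers every $m$ when $2\beta d/(d-2)>1$, that is, when $\beta>\frac12-\frac1d$. The converse is Theorem 5.3. ∎

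## B Proofs of technical lemmas

**Proof of Lemma 3.1.** Each step changes $w$ by at least $h/2$. So one of any two consecutive iterates has $|w|\ge h/4$. If $s<h/(8\varepsilon)$, the second term of $p_\varepsilon$ is active at that iterate, and the step adds at least $\varepsilon h$ to $s$. No step decreases $s$. ∎

**Proof of Lemma 5.1.** Let $\delta=d_H(C,C')$, and assume $\delta\in(0,2]$. Choose $x\in C$ at distance $\delta$ from $C'$. Let $e$ be the unit vector pointing from the projection of $x$ onto $C'$ toward $x$. Then $C'+B\subset\{y:e\cdot(y-x)\le1-\delta\}$, while $x+B\subset C+B$. So $(C+B)\setminus(C'+B)$ contains a cap of height $\delta$ of a unit ball. The volume of this cap is at least $\delta^{(m+1)/2}/c_m$. ∎

**Proof of Lemma A.1.** Constants in this proof may depend on $d$. Let $c=1/(10\sqrt d)$. For $\varphi\in\mathbb R$ and $\xi\in[0,c]^{d-3}$, define the unit vector
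$$U(\varphi,\xi)=\big(\sqrt{1-|\xi|^2}\cos\varphi,\ \sqrt{1-|\xi|^2}\sin\varphi,\ \xi\big).$$
When $d=3$, the variable $\xi$ is absent. Since $|\xi|\le\frac1{10}$, two such vectors with $\varphi'-\varphi=\psi$ satisfy
$$3.96\sin^2(\psi/2)+|\xi-\xi'|^2\le|U-U'|^2\le\psi^2+1.02|\xi-\xi'|^2.\tag{B.1}$$

For $i\ge1$ and a large constant $i_0$, put
$$n_i=\big\lceil(i+i_0)^{1/3}\log^{1/2}(i+i_0)\big\rceil,\qquad\rho_i=\frac c{n_i},\qquad\varphi_i=\sum_{j<i}\rho_j,\qquad r_i=1-4\sum_{j<i}\rho_j^3.$$
The series $\sum_j\rho_j^3$ converges, and $1/\rho_i=o(i+i_0)$. We can therefore fix $i_0$ so that, for all $i$, we have $r_i\ge0.99$, $\rho_i\le10^{-3}$, and
$$\rho_j\ge\rho_i/2\quad\text{for }i\le j\le i+\lceil2/\rho_i\rceil.\tag{B.2}$$

Slice $i$ consists of the points $r_iU(\varphi_i,\xi)$ with $\xi\in\{0,\rho_i,\dots,c\}^{d-3}$. List them along a snake path, in which $\xi$ moves by $\rho_i$ at each step. Such a path can start at any corner of the cube and ends at a corner. Start each slice at the corner where the previous one ended. Concatenating the slices gives $(u_k)$. Set $\Delta_k=0.45\rho_i^2$ when $u_k$ is in slice $i$.

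*Part 1.* Consecutive radii differ by at most $4\rho_i^3\le\Delta_k/100$.

*Part 2.* Let $u_k=r_iU$, and let $u_j=r_{i'}U'$ be a later point. Then
$$|u_k|^2-|u_k\cdot u_j|\ge\max\big\{r_i^2(1-|U\cdot U'|),\ r_i(r_i-r_{i'})\big\}.$$
If $\varphi_{i'}-\varphi_i\le1$, then $U\cdot U'>0$, and (B.1) gives $|U-U'|^2\ge0.98\rho_i^2$. The first term is then at least $0.48\rho_i^2$.

If $\varphi_{i'}-\varphi_i>1$, then the spacings that satisfy (B.2) and precede slice $i'$ sum to at least $1$. Hence $r_i-r_{i'}\ge4(\rho_i/2)^2$, and the second term is at least $0.99\rho_i^2$.

*Part 3.* By (B.1), $D_k\le4\rho_i^3+0.51\rho_i^2\le1.2\,\Delta_k$.

*Part 4.* Slice $i$ has $(n_i+1)^{d-3}$ points, each with index $k\le i(n_i+1)^{d-3}$. For large $i$, its contribution to the sum is at least a constant times
$$n_i^{d-5}\big(i\,n_i^{d-3}\big)^{-(1-2/d)}=\frac1i\Big(\frac i{n_i^3}\Big)^{2/d}\asymp\frac1{i(\log i)^{3/d}}.$$
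This series diverges because $d\ge3$. ∎
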